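# The Sharp Alignment Gap of Single-Reward RLHF under Diverse Human Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) fits one Bradley–Terry reward to the comparisons of many groups. Chakraborty et al. (2024) state a lower bound on the resulting alignment gap of a group. Their argument needs the pooled preferences to be exactly Bradley–Terry, which mixtures usually are not. We remove this assumption and determine the best possible bound for an unrestricted reward model. A group with population share $\eta$ and diversity $\delta$ from the rest of the population always has gap at least

$$
c\,\kappa\,\frac{(1-\eta)^2\delta^2}{\beta+(1-\eta)\big(\delta+\eta^3/\log(e/\eta)\big)} .
$$

Here $\beta$ is the KL coefficient, $\kappa$ is a coverage ratio and $c$ is an absolute constant. The bound does not depend on the number of responses or the range of the rewards. It is optimal up to a constant factor in all four parameters simultaneously. We also give bounds for arbitrary linear reward classes and for arbitrary policies.

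## 1 Introduction

RLHF learns a reward from pairwise comparisons and then tunes a language model against it (Ouyang et al., 2022). When annotators disagree, that reward is a compromise. Chakraborty et al. (2024) measure its cost to a group $u$ by the *alignment gap*, the regularized value that the group loses relative to its own optimal policy. Their Theorem 1 asserts

$$
\text{Align-Gap}\ \ge\ \frac{\lambda_\psi}{64\beta^2L_\pi}\cdot\frac{\epsilon\,(1-\eta(u))}{D^2}. \tag{1}
$$

Here $\epsilon$ is a diversity margin, $D$ bounds the features, $\lambda_\psi$ is the least eigenvalue of their Gram matrix, and $1/L_\pi$ bounds all policy probabilities from below.

Their proof identifies the fitted model with the mixture of the group models. This identification already fails with three responses. Mix the rewards $(0,0,0)$ and $(0,\log 3,\log 9)$ equally. Both adjacent pairs have win probability $5/8$ and the outer pair has $7/10$, whereas a Bradley–Terry model would require $25/34$. Moreover, (1) is false as printed even when the fit is exact (Appendix F.1).

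Later work bounds the prediction loss of a single reward (Shen et al., 2025; Dong et al., 2026) or the worst-case loss in average welfare (Gölz et al., 2025). These results do not answer the original question:

*How much must a given group lose under the reward that RLHF actually learns?*

Our contributions are as follows.

**(1) An impossibility result without exact fit.** For an unrestricted reward model, we lower-bound the gap of every group in every population (Theorem 1).

**(2) Matching constructions.** The bound cannot be improved in any regime of share, diversity, regularization or coverage (Theorem 2). We also show that the margin $\epsilon$ in (1) can be positive while the gap is zero, and we give a replacement with the optimal exponent (Corollary 1 and Proposition 1).

**(3) Other reward classes and policies.** For linear reward classes we prove the optimal form of (1) under exact fit, and a bound that does not need exact fit (Proposition 2). A bound for pairs of groups holds for every policy (Proposition 3).

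Appendix B discusses related work.

## 2 Preliminaries

The prompt set and the response set are finite. A comparison consists of a prompt $x\sim\mathcal P$ and two independent responses $y,y'\sim\mu(\cdot\mid x)$. Unmarked expectations refer to this distribution. We write $\Delta f=f(y,x)-f(y',x)$, and $\sigma$ is the logistic function.

**Step 1: Supervised fine-tuning.** This step supplies a reference policy $\pi_{\rm ref}$. We assume that $\mathcal P$, $\mu$ and $\pi_{\rm ref}$ have full support.

**Step 2: Reward modelling.** A *preference* is a function $p(y,y'\mid x)\in(0,1)$ with $p(y,y'\mid x)+p(y',y\mid x)=1$. A reward $r$ induces the Bradley–Terry preference $p_r=\sigma(\Delta r)$.

Let $\mathcal R$ be a linear space of rewards. With unlimited data, maximum likelihood returns

$$
\operatorname{fit}(p)\in\arg\min_{r\in\mathcal R}\ -\mathbb E\big[p\log p_r+(1-p)\log(1-p_r)\big].
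$$

The loss is strictly convex and coercive in $\Delta r$. So the fit exists, is unique up to a function of $x$, and is characterized by

$$
\mathbb E\big[(p_{\operatorname{fit}(p)}-p)\,\Delta f\big]=0\qquad\text{for all }f\in\mathcal R. \tag{2}
$$

Except in Proposition 2, $\mathcal R$ is *unrestricted*, meaning that it contains all rewards. Define the Borda score $b[p](y,x)=\mathbb E_{y'}\,p(y,y'\mid x)$, and put $b_r=b[p_r]$. Then (2) becomes the classical score equation

$$
b_{\operatorname{fit}(p)}=b[p]. \tag{3}
$$

**Step 3: RL fine-tuning.** For $\beta>0$, the objective

$$
F_r(\pi)=\mathbb E_x\big[\mathbb E_{y\sim\pi}\,r-\beta\,\mathrm{KL}(\pi\,\|\,\pi_{\rm ref})\big]
$$

is maximized by $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$ (see Rafailov et al., 2023).

## 3 A Sharp Impossibility Result for Single-Reward RLHF

### 3.1 Diversity in Human Preferences

There are finitely many groups, and at least two. Group $k$ has share $\eta(k)>0$ and reward $r_k\in\mathcal R$. RLHF learns $\hat r=\operatorname{fit}(p^*)$ from the pooled preference $p^*=\sum_k\eta(k)p_{r_k}$, and outputs $\pi_{\rm RLHF}=\pi_{\hat r}$.

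Fix a group $u$ and write

$$
\eta=\eta(u),\qquad \alpha=1-\eta,\qquad \theta=\frac{\eta^3}{\log(e/\eta)} .
$$

**Definition 1 (Diversity).** Let $\operatorname{Div}(r,s)=\mathbb E|p_r-p_s|$, and abbreviate $\operatorname{Div}(r_k,r_j)$ to $\operatorname{Div}(k,j)$. Let

$$
r_{-u}=\operatorname{fit}\Big(\frac1\alpha\sum_{k\ne u}\eta(k)p_{r_k}\Big)
$$

be the reward learned without group $u$. The diversity of group $u$ is $\delta_u=\operatorname{Div}(r_u,r_{-u})$.

Thus $\operatorname{Div}(k,j)$ is the total variation diversity of Chakraborty et al., averaged over comparisons. Their margin is

$$
\epsilon=\operatorname{Div}(u,j)-\max_{k\neq u}\operatorname{Div}(k,j).
$$

With two groups $u$ and $j$, we have $\delta_u=\epsilon$.

### 3.2 Reward Mismatch Due to Diversity

**Lemma 1.** There is an absolute constant $C$ such that every $g$ with $\Delta g=\Delta\hat r-\Delta r_u$ satisfies

$$
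\delta_u\le \frac C\alpha\,\mathbb E|g|+C\sqrt{\frac{\theta}{\alpha}\;\mathbb E\big[\,|g|\,;\ |g|\ge\alpha/20\,\big]} .
$$

**Proof Sketch.** By (3), the Borda scores of $r_u$, $\hat r$ and $r_{-u}$ lie on a line. Along this line, the derivative of the win probabilities is an electrical flow on the responses. We bound its $\ell_1$ norm by a one-dimensional transport cost (Lemma 3) and integrate (Lemma 4). The result is linear in $g$, except for responses whose Borda scores move through a sparsely populated range of rewards. A covering argument bounds the contribution of these responses. The full proof is in Appendix D.

**Remark.** Diversity can appear in the learned reward in two ways. Either the average error is of order at least $\alpha\delta_u$, or a possibly small set of responses has errors of order at least $\alpha$.

### 3.3 The Impossibility of Alignment

Let $\pi_u=\pi_{r_u}$. Define the alignment gap and the coverage ratio by

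$$
\operatorname{Gap}_u(\pi)=F_{r_u}(\pi_u)-F_{r_u}(\pi),\qquad \kappa=\min_{x,y}\frac{\pi_{\rm RLHF}(y\mid x)}{\mu(y\mid x)} .
$$

The ratio $\kappa$ is at least the factor $1/L_\pi$ in (1). That factor is at most the reciprocal of the number of responses, whereas $\kappa=1$ when the comparisons are on-policy.

**Theorem 1 (Impossibility).** There is an absolute constant $c>0$ such that, for every population and every group $u$,

$$
\operatorname{Gap}_u(\pi_{\rm RLHF})\ \ge\ c\,\kappa\,\frac{\alpha^2\delta_u^2}{\beta+\alpha(\delta_u+\theta)} .
$$

**Theorem 2 (Optimality).** There is an absolute constant $C$ with the following property. For all $\eta\in(0,1)$, $\beta>0$, $\kappa\in(0,1]$ and $\delta\in(0,1/8]$, some instance with two groups and one prompt has these values of $\eta,\beta,\kappa$, has $\delta_u\ge\delta$, and satisfies

$$
\operatorname{Gap}_u(\pi_{\rm RLHF})\ \le\ C\,\kappa\,\frac{\alpha^2\delta^2}{\beta+\alpha(\delta+\theta)} .
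$$

**Proof Sketch.** The gap is at least $\kappa\,\mathbb E[g^2/(2\beta+|g|)]$ for a suitably centred reward error $g$. The two terms of Lemma 1 lead to the denominators $\beta+\alpha\delta_u$ and $\beta+\alpha\theta$. An instance with two responses matches the first. To match the term $\alpha\theta$, we make RLHF err on a single rare response while the groups disagree along a long chain of other responses. See Appendices E and F.

**Remark.** For a minority, meaning $\eta\le1/2$, the least possible gap has three regimes.

| Largest of $\beta,\delta,\theta$ | Order of the least possible gap |
|---|---|
| $\beta$ | $\kappa\delta^2/\beta$ |
| $\delta$ | $\kappa\delta$ |
| $\theta$ | $\kappa\delta^2\log(e/\eta)/\eta^3$ |

The third regime is caused by misspecification and is absent under exact fit. In this regime, the unavoidable loss grows at least cubically in $1/\eta$.

Theorem 1 can also be applied using only pairwise diversities.

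**Corollary 1.** There is an absolute constant $C$ such that, for each $j\ne u$, Theorem 1 holds with $\delta_u$ replaced by

$$
\Big(\operatorname{Div}(u,j)-C\max_{k\ne u}\operatorname{Div}(k,j)^{1/2}\Big)_+ .
$$

The exponent $1/2$ cannot be increased, so the margin $\epsilon$ cannot be used here.

**Proposition 1.** There is $c>0$ such that, for all large $n$, some three rewards $r_1,r_2,r_u$ satisfy

$$
\operatorname{Div}(1,2)\le 2/n^2,\qquad \operatorname{Div}(u,1)\ge c/n,\qquad \operatorname{Div}(u,2)\ge c/n,
$$

and yet $\operatorname{Gap}_u(\pi_{\rm RLHF})=0$ whenever $\eta(1)=\eta(2)$, however small $\eta(u)$ is.

## 4 Other Reward Classes and Policies

**Proposition 2 (Linear rewards).** Let $\mathcal R$ be any linear space containing the group rewards.

(a) If $p_{\hat r}=p^*$ and $\epsilon>0$, then

$$
\operatorname{Gap}_u(\pi_{\rm RLHF})\ge\frac{2\kappa\alpha^2\epsilon^2}{\beta+\alpha\epsilon}.
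$$

For $\epsilon\le1/8$, this is optimal up to an absolute constant.

(b) Without exact fit, put $H=\max|\Delta r_{-u}-\Delta r_u|$. Then

$$
\operatorname{Gap}_u(\pi_{\rm RLHF})\ge\frac{\kappa\alpha^2\delta_u^2}{5(8+H)(\beta+\alpha)}.
$$

The factor $1/H$ is necessary, even for $\eta=1/2$ and $\delta_u\ge1/10$.

Part (a) replaces (1) under the assumptions of its proof. Part (b) shows that the independence of the reward range in Theorem 1 does not extend to all linear classes.

**Proposition 3 (Arbitrary policies).** If a policy $\pi$ satisfies $\pi\ge\kappa'\mu$ with $\kappa'>0$, then for any two groups $u,j$,

$$
\max\{\operatorname{Gap}_u(\pi),\operatorname{Gap}_j(\pi)\}\ge\frac{\kappa'\operatorname{Div}(u,j)^2}{2\beta+\operatorname{Div}(u,j)} .
$$

This applies in particular to the output of MaxMin-RLHF. Both propositions are proved in Appendix G.

## 5 Conclusions

We have determined, up to absolute constants, the alignment gap that diversity forces on a group under single-reward RLHF with an unrestricted reward model. Like (1), our results concern unlimited data and exact policy optimization. The extremal instances choose $\pi_{\rm ref}$ separately from $\mu$. We have not determined the optimal bound under the extra constraint $\mu=\pi_{\rm ref}$, or the optimal joint dependence on all parameters for restricted classes without exact fit.

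## A Notations

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $\mathbb E[f;S]=\mathbb E[f\mathbf 1_S]$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $|I|$ is the length of a set $I\subset\mathbb R$.

For a fixed prompt and a reward $r$, define

$$
T_r(\tau)=\mathbb E_y\,\sigma(\tau-r(y)),\qquad q_r=T_r'\circ T_r^{-1}.
$$

The map $T_r$ is an increasing bijection from $\mathbb R$ to $(0,1)$, and $b_r=T_r\circ r$. Since $|\sigma''|\le\sigma'$, we have $|T_r''|\le T_r'$. Hence $q_r$ is $1$-Lipschitz on $(0,1)$.

## B Context of Related Works

**RLHF with diverse preferences.** The alignment gap, the total variation notion of diversity, and the strategy of passing through reward mismatch are due to Chakraborty et al. (2024). So is the triangle inequality used in Proposition 2(a).

Shen et al. (2025) and Dong et al. (2026) lower-bound the cross-entropy loss of a single reward. Gölz et al. (2025) study worst-case ratios of average utility, and Brodkey et al. (2026) study such guarantees on prespecified groups. To our knowledge, no earlier work gives a sharp lower bound on each group's gap under the misspecified fit.

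**Scores and flows.** Equation (3) goes back to Zermelo. Siththaranjan et al. (2024) brought the connection with Borda scores to RLHF, and Halpern et al. (2026) survey its history. Nonnegativity of the function $\Psi$ in Lemma 4 is a form of Moon's majorization condition for score sequences; see Aldous and Kolesnik (2018). Lemma 4 itself is analogous to the Diaconis–Graham (1977) inequality for rankings.

The $\ell_1$ norm of electrical flows was studied by Kelner and Maymounkov (2009) and Schild et al. (2017). Our proof of Lemma 3 uses three classical devices: level cuts of the potential, balayage, and a two-norm contraction of Doeblin–Fortet type. Each is proved below in the form needed.

## C Preliminary Results

Let $\chi_\tau(t)=t^2/(\tau+|t|)$. This function is even, convex, and increasing in $|t|$.

**Lemma 2.** Suppose $\pi_r\ge\kappa\mu$, and let $g=\beta\log(\pi_r/\pi_u)$. Then $\Delta g=\Delta r-\Delta r_u$ and

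$$
\operatorname{Gap}_u(\pi_r)\ \ge\ \kappa\,\mathbb E\chi_{2\beta}(g)\ \ge\ \frac{2\kappa\operatorname{Div}(r,r_u)^2}{\beta+\operatorname{Div}(r,r_u)} . \tag{4}
$$

If $g_0=r-r_u$ is nonnegative, then also

$$
\operatorname{Gap}_u(\pi_r)\le\mathbb E_{x,\,y\sim\pi_r}\,\chi_\beta(g_0). \tag{5}
$$

*Proof.* The formula for $\pi_u$ gives $\operatorname{Gap}_u(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi_u)$. Since $\mathbb E_{y\sim\pi_r}e^{-g/\beta}=1$,

$$
\operatorname{Gap}_u(\pi_r)=\beta\,\mathbb E_{x,\,y\sim\pi_r}\big[e^{-g/\beta}-1+g/\beta\big].
$$

The inequality $e^{-t}-1+t\ge t^2/(2+|t|)$ gives the first bound in (4). The second follows from Jensen's inequality and $\operatorname{Div}(r,r_u)\le\mathbb E|\Delta g|/4\le\mathbb E|g|/2$.

For (5), the gap at each prompt equals $\mathbb E_{\pi_r}g_0+\beta\log\mathbb E_{\pi_r}e^{-g_0/\beta}$. Apply $\log z\le z-1$ and then $e^{-t}\le1/(1+t)$. ∎

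Lemmas 3 and 4 concern a single prompt.

**Lemma 3 (Logistic networks).** For any functions $r,V$ on the responses, let $\zeta(y)=\mathbb E_{y'}[\sigma'(\Delta r)\Delta V]$. Then

$$
\mathbb E\big[\sigma'(\Delta r)|\Delta V|\big]\ \lesssim\ \mathbb E|\zeta|+\int_{\mathbb R}\big|\mathbb E[\zeta;\,r>\tau]\big|\,d\tau .
$$

*Proof.* Label the responses so that $r_1\le\dots\le r_n$. Put

$$
c_{ij}=\mu_i\mu_j\sigma'(r_i-r_j),\qquad (\mathcal LV)_i=\sum_jc_{ij}(V_i-V_j),\qquad \nu=\mathcal LV .
$$

Then $\nu_i=\mu_i\zeta_i$. Every zero-sum source $\nu$ determines a potential $V$ up to a constant. Call $c_{ij}|V_i-V_j|$ the *current* on the edge $ij$. We use

$$
c_{ij}\le\mu_i\mu_je^{r_i-r_j}\ \text{ for all }i,j,\qquad c_{ij}\ge\tfrac14\mu_i\mu_je^{r_i-r_j}\ \text{ for }i\le j. \tag{6}
$$

*Step 1: level cuts.* Sum $\nu$ over $\{V>\lambda\}$ and over $\{V\ge\lambda\}$. This shows that the current leaving either set is at most $\|\nu\|/2$. Hence the total current over ordered pairs $(i,j)$ with $\lambda$ weakly between $V_i$ and $V_j$ is at most $2\|\nu\|$.

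*Step 2: product rectangles.* Suppose $c_{ij}\ge a_ia'_j$ on $S\times S'$, with positive weights $a,a'$. Let $\lambda,\lambda'$ be medians of $V$ under $a,a'$ respectively.

For each $i$, the indices $j$ for which $\lambda'$ lies weakly between $V_i$ and $V_j$ carry at least half of the $a'$-mass. For these $j$ we have $|V_i-V_j|\ge|V_i-\lambda'|$. Step 1 therefore gives

$$
a'(S')\sum_{i\in S}a_i|V_i-\lambda'|\le4\|\nu\|. \tag{7}
$$

The same holds with the two sides exchanged. Also $a(S)|\lambda-\lambda'|\le2\sum_ia_i|V_i-\lambda'|$, because $\lambda$ is a median. The triangle inequality through $\lambda'$ and $\lambda$ now gives

$$
\sum_{S\times S'}a_ia'_j|V_i-V_j|\le16\|\nu\| .
$$

By (6), the current across any cut $\{i<k\}\times\{j\ge k\}$ is thus $O(\|\nu\|)$. The same is true of the current inside any set on which $r$ varies by at most $1$, since there $c_{ij}$ is comparable to $\mu_i\mu_j$.

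*Step 3: blocks.* Let $A_k=\sum_{j\ge k}\mu_je^{-r_j}$. Suppose $k\le l$ and $A_l\ge A_k/20$. Apply (7) with $S=[k,l]$, $S'=[l,n]$, $a_i=\mu_ie^{r_i}/4$ and $a'_j=\mu_je^{-r_j}$. Using (6), we get

$$
\sum_{k\le i<j\le l}c_{ij}|V_i-V_j|\le\sum_{i\in S}|V_i-\lambda'|\sum_{j\in S}c_{ij}\le A_k\sum_{i\in S}\mu_ie^{r_i}|V_i-\lambda'|\le320\|\nu\| .
$$

Adding the cut after $l$, the edges $i<j$ with $i\in[k,l]$ carry total current $O(\|\nu\|)$.

*Step 4: decay away from the sources.* Suppose $\nu$ is supported on $[1,k_0-1]$. We show that the total current inside $[k_0,n]$ is $O(\|\nu\|)$.

Let $k_{t+1}$ be the first index with $A_{k_{t+1}}<A_{k_t}/20$, stopping at $n+1$. Step 3 applies to each block $[k_t,k_{t+1}-1]$.

Consider the random walk with transition probabilities proportional to $c_{ij}$. Let $K_k(i,\cdot)$ be the law of its first position in $[k,n]$ when started at $i$. Let $P_k(j)=\mu_je^{-r_j}/A_k$ for $j\ge k$. Conditioning on the position just before entry and using (6) gives

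$$
\tfrac14P_k\le K_k(i,\cdot)\le4P_k\qquad(i<k). \tag{8}
$$

For $k\ge k_0$, the source $\nu K_k$ has a potential equal to $V$ on $[k,n]$. To see this, let $V'$ vanish on $[k,n]$ and satisfy $\mathcal LV'=\nu$ on $[1,k-1]$. For $j\ge k$, the function $h=K_k(\cdot,j)$ satisfies $\mathcal Lh=0$ on $[1,k-1]$. Therefore

$$
0=\langle\mathcal Lh,V'\rangle=\langle h,\mathcal LV'\rangle=(\nu K_k)_j+(\mathcal LV')_j,
$$

which shows that $\mathcal L(V-V')=\nu K_k$.

Put $\nu_t=\nu K_{k_t}$. By Step 3, it now suffices to prove $\sum_t\|\nu_t\|\lesssim\|\nu\|$. Let

$$
X_t=\|\nu_t\|,\qquad Y_t=\max_{j\ge k_t}|\nu_t(j)|/P_{k_t}(j).
$$

Split $\nu_t=\nu'+\nu''$ into its parts on $[k_t,k_{t+1}-1]$ and on $[k_{t+1},n]$. Then

$$
\nu_{t+1}=\nu'K_{k_{t+1}}+\nu'',\qquad |\nu''|\le(Y_t/20)P_{k_{t+1}} .
$$

By (8), each row of $K_{k_{t+1}}$ acting on $\nu'$ equals $\frac14P_{k_{t+1}}$ plus a nonnegative measure of mass $\frac34$. Since $\nu_t$ sums to zero, the signed mass of $\nu'$ is at most $\|\nu''\|$ in absolute value. Hence

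$$
X_{t+1}\le\tfrac34\|\nu'\|+\tfrac54\|\nu''\|\le\tfrac34X_t+\tfrac1{40}Y_t,\qquad Y_{t+1}\le4X_t+\tfrac1{20}Y_t .
$$

So $X_t+Y_t/32$ is multiplied by at most $7/8$ at each step. By (8) it starts at no more than $\frac98\|\nu\|$, and thus $\sum_tX_t\le9\|\nu\|$.

Replacing $r$ by $-r$ gives the same conclusion to the left of the sources.

*Step 5: superposition.* First let $\nu=\mathbf 1_a-\mathbf 1_b$ with $a<b$. By Step 4, the edges lying entirely above $b$ or entirely below $a$ carry current $O(1)$.

Split $[a,b]$ into at most $1+r_b-r_a$ intervals, on each of which $r$ varies by at most $1$. Every remaining edge lies inside one of these intervals or crosses the boundary of one. By Step 2, the total current is $O(1+|r_a-r_b|)$.

For general $\nu$, couple its positive and negative parts monotonically. This writes $\nu=\sum m_{ab}(\mathbf 1_a-\mathbf 1_b)$ with $m_{ab}\ge0$ and

$$
\sum m_{ab}=\tfrac12\|\nu\|,\qquad\sum m_{ab}|r_a-r_b|=\int|\nu\{r>\tau\}|\,d\tau .
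$$

Total current is a seminorm in $\nu$, so the lemma follows. ∎

**Lemma 4 (Stability in the Borda scores).** For rewards $r,s$, let $\zeta=b_s-b_r$ and

$$
\Phi(z)=\big|\mathbb E[\zeta;\,b_r>z]\big|+\mathbb E\big[\,|\zeta|;\ |b_r-z|\le|\zeta|\,\big].
$$

Then

$$
\operatorname{Div}(r,s)\lesssim\mathbb E|\zeta|+\int_0^1\min\Big\{\sqrt{\Phi(z)},\ \frac{\Phi(z)}{q_r(z)}\Big\}\,dz .
$$

In particular, $\operatorname{Div}(r,s)\lesssim\sqrt{\mathbb E|\zeta|}$.

*Proof.* Define $\Psi_r(z)=\frac12(1-z)^2-\mathbb E(b_r-z)_+$. We first show that

$$
\tfrac14q_r(z)^2\le\Psi_r(z)\le2q_r(z)^2. \tag{9}
$$

Let $z=T_r(\tau)$, $S=\{r>\tau\}$ and $m=\mu(S)$. Put

$$
A=\mathbb E[\sigma(\tau-r);S],\quad B=\mathbb E[\sigma(r-\tau);S^c],\quad U=\mathbb E[\sigma(-\Delta r);\ y\in S,\ y'\notin S].
$$

Then $z=A+1-m-B$ and $\mathbb E[b_r;S]=m^2/2+m(1-m)-U$. Substituting gives

$$
\Psi_r(z)=\tfrac12(A-B)^2+U .
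$$

For $a,a'\ge0$ we have $\sigma(-a)\sigma(-a')\le\sigma(-a-a')\le2\sigma(-a)\sigma(-a')$. Hence $AB\le U\le2AB$. Also $(A+B)/2\le q_r(z)\le A+B$. Together these give (9).

Now let $r_t=\operatorname{fit}((1-t)p_r+tp_s)$, normalized to have mean zero. Its Borda score is $b_t=b_r+t\zeta$. The Jacobian of the score map is a connected graph Laplacian, so $r_t$ is smooth in $t$ by the implicit function theorem. Differentiating gives

$$
\dot p_{r_t}=\sigma'(\Delta r_t)\Delta\dot r_t,\qquad \mathbb E_{y'}\dot p_{r_t}=\zeta .
$$

Apply Lemma 3 with $V=\dot r_t$, substitute $z=T_{r_t}(\tau)$, and integrate over $t$:

$$
\operatorname{Div}(r,s)\lesssim\mathbb E|\zeta|+\int_0^1\!\!\int_0^1\frac{|\mathbb E[\zeta;\,b_t>z]|}{q_{r_t}(z)}\,dt\,dz . \tag{10}
$$

Fix $z$ and put $\varphi(t)=\Psi_{r_t}(z)$. This function is positive, concave and piecewise linear. Its derivative is $-\mathbb E[\zeta;b_t>z]$ at all but finitely many $t$.

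By (9), the inner integral in (10) is at most $2\sqrt2$ times the total variation of $\sqrt\varphi$. Since $\sqrt\varphi$ is unimodal, that variation is at most $3\max_t|\sqrt{\varphi(t)}-\sqrt{\varphi(0)}|$.

The events $\{b_t>z\}$ and $\{b_r>z\}$ differ only where $|b_r-z|\le|\zeta|$. So $|\varphi(t)-\varphi(0)|\le\Phi(z)$. Using (9) once more,

$$
\big|\sqrt{\varphi(t)}-\sqrt{\varphi(0)}\big|\le\min\big\{\sqrt{\Phi(z)},\ 2\Phi(z)/q_r(z)\big\}.
$$

This proves the first claim. The second follows from $\Phi\le2\mathbb E|\zeta|$ and $|\zeta|\le1$. ∎

The last preliminary result is used in the constructions.

**Lemma 5.** Fix $c_0,C_0>0$. Suppose $a_{ij}\le C_0e^{-c_0(i-j)}$ for $1\le j<i\le n$, and $\sum_{j\le k<i}a_{ij}\ge c_0$ for at least $c_0n$ values of $k$. Then $\sum|a_{ij}|\ge c'n$, where $c'>0$ depends only on $c_0$ and $C_0$.

*Proof.* Choose $L$ with $C_0\sum_{d>L}de^{-c_0d}\le c_0/2$. The pairs with $i-j\le L$ then contribute at least $c_0/2$ to each of the given cuts. Each such pair crosses at most $L$ cuts. ∎

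## D Proof of Lemma 1

By concavity of the square root, it suffices to treat one prompt. Write $\hat b,T,q$ for $b_{\hat r},T_{\hat r},q_{\hat r}$, and put

$$
M=\mathbb E|g|,\qquad J=p_{\hat r}-p_{r_u},\qquad v=\mathbb E_{y'}J,\qquad\omega=\eta/\alpha .
$$

Since $|J|\le|\Delta g|/4$, we have $\mathbb E|v|\le\operatorname{Div}(r_u,\hat r)\le M/2$. By (3), $\hat b=\eta b_{r_u}+\alpha b_{r_{-u}}$, so

$$
\zeta:=b_{r_{-u}}-\hat b=\omega v .
$$

For $\Phi\ge0$, let $N(\Phi)=\int_0^1\min\{\sqrt\Phi,\Phi/q\}\,dz$. This functional is subadditive and satisfies $N(\Phi)\le(\int\Phi)^{1/2}$. For a set $S$ of responses, define

$$
\Phi_0(z)=\big|\mathbb E[\zeta;\hat b>z]\big|,\qquad\Phi_S(z)=\mathbb E\big[\,|\zeta|;\ S\cap\{|\hat b-z|\le|\zeta|\}\big].
$$

Note that $\int\Phi_S\le2\mathbb E[\zeta^2;S]$. Partition the responses into

$$
S_1=\{|v|\le M\},\qquad S_2=\{|v|>M,\ |\zeta|\le q(\hat b)/2\},\qquad S_3=\text{the rest}.
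$$

Lemma 4 for the pair $(\hat r,r_{-u})$, together with the triangle inequality, gives

$$
\delta_u\lesssim(1+\omega)M+N(\Phi_0)+N(\Phi_{S_1})+N(\Phi_{S_2})+N(\Phi_{S_3}). \tag{11}
$$

**The term $\Phi_0$.** Since $J$ is antisymmetric, $\mathbb E[v;\hat r>\tau]=\mathbb E[J;\ \hat r(y)>\tau\ge\hat r(y')]$. Therefore

$$
N(\Phi_0)\le\omega\int\big|\mathbb E[v;\hat r>\tau]\big|\,d\tau\le\frac\omega2\,\mathbb E\big[|J|\,|\Delta\hat r|\big].
$$

For all real $a,d$ we have $|a|\,|\sigma(a)-\sigma(a-d)|\le2|d|$. This is immediate if $|a|\le2|d|$. Otherwise it follows from $|\sigma(a)-\sigma(a-d)|\le|d|e^{-|a|/2}$. Hence $N(\Phi_0)\le\omega\,\mathbb E|\Delta g|\le2\omega M$.

**The sets $S_1$ and $S_2$.** The bound on $\int\Phi_S$ gives $N(\Phi_{S_1})\le\sqrt2\,\omega M$.

If $y\in S_2$ and $|z-\hat b(y)|\le|\zeta(y)|$, then $q(z)\ge|\zeta(y)|$, because $q$ is $1$-Lipschitz. Thus

$$
N(\Phi_{S_2})\le\int\Phi_{S_2}/q\le2\mathbb E|\zeta|\le\omega M .
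$$

**The set $S_3$.** Fix $y\in S_3$, and let $I_y$ be the interval with centre $\hat r(y)$ and radius $2|g(y)|$.

The responses $y'$ with $|g(y')|>|g(y)|$ contribute at most $M/2<|v(y)|/2$ to $|v(y)|$. For all other $y'$,

$$
|J(y,y')|\le\sigma\big(\Delta\hat r+2|g(y)|\big)-\sigma\big(\Delta\hat r-2|g(y)|\big).
$$

Averaging over $y'$, and using $T'\le1/4$ and $|T''|\le T'$, we get

$$
\tfrac12|v(y)|\le|T(I_y)|\le\min\Big\{|g(y)|,\ 2q(\hat b(y))\big(e^{2|g(y)|}-1\big)\Big\}. \tag{12}
$$

On $S_3$ we have $q(\hat b)<2\omega|v|$. So (12) forces

$$
|g(y)|\ge\lambda:=\tfrac12\log\Big(1+\frac1{8\omega}\Big)\ge\frac\alpha{20}.
$$

Put $M_3=\mathbb E[|g|;S_3]$. Since $1+\omega=1/\alpha$, the lemma follows from (11) once we show

$$
N(\Phi_{S_3})\lesssim M+\sqrt{\theta M_3/\alpha}. \tag{13}
$$

*Case $\eta\ge1/2$.* Here $\theta\gtrsim1$. We have $|\zeta|\le1$, and $|v|\le2|g|$ on $S_3$ by (12). Hence

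$$
N(\Phi_{S_3})^2\le2\mathbb E[\zeta^2;S_3]\le4\omega M_3\lesssim\theta M_3/\alpha .
$$

*Case $\eta<1/2$.* Here $\omega\le2\eta<1$ and $\lambda\gtrsim\log(e/\eta)$. Partition $S_3$ into the classes

$$
S=\{y\in S_3:\ \xi<|v|\le2\xi,\ \ \gamma\le|g|<2\gamma\},
$$

where $\xi\in\{\frac12,\frac14,\dots\}$ and $\gamma\in\{\lambda,2\lambda,4\lambda,\dots\}$. For one class, $\int\Phi_S\le8\omega^2\xi^2\mu(S)$. The region $\{q\ge\omega^2\xi^2/\gamma\}$ therefore contributes at most $8\gamma\mu(S)$ to $N(\Phi_S)$. It remains to consider

$$
Z=\{z:\ \Phi_S(z)>0,\ q(z)<\omega^2\xi^2/\gamma\}.
$$

We claim that $|Z|\le24\omega$. Choose a maximal disjoint family among the intervals $I_y$ with $y\in S$. Their images under $T$ are disjoint, and each has length at least $\xi/2$ by (12). So the family has at most $2/\xi$ members. By maximality, $\hat r(S)$ lies in a union $O$ of at most $2/\xi$ intervals of radius $8\gamma$.

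Every point of $Z$ is within $2\omega\xi$ of $T(O)$, so $|Z\setminus T(O)|\le8\omega$. Changing variables,

$$
|Z\cap T(O)|\le|O|\,\frac{\omega^2\xi^2}{\gamma}\le32\,\omega^2\xi\le16\,\omega .
$$

This proves the claim. By Cauchy–Schwarz, $\int_Z\sqrt{\Phi_S}\lesssim\xi\sqrt{\omega^3\mu(S)}$.

Finally, sum over the classes. Using $\sum\gamma\mu(S)\le M_3$ and Cauchy–Schwarz again,

$$
N(\Phi_{S_3})\lesssim M_3+\omega^{3/2}\Big(\sum_{\xi,\gamma}\frac{\xi^2}{\gamma}\Big)^{1/2}M_3^{1/2}\lesssim M+\sqrt{\frac{\omega^3M_3}{\lambda}} .
$$

Since $\omega^3/\lambda\lesssim\theta$, this gives (13). ∎

## E Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Take $g=\beta\log(\pi_{\rm RLHF}/\pi_u)$. One of the two terms in Lemma 1 is at least $\delta_u/2$.

If it is the first, then $\mathbb E|g|\gtrsim\alpha\delta_u$. Jensen's inequality gives

$$
\mathbb E\chi_{2\beta}(g)\gtrsim\frac{\alpha^2\delta_u^2}{\beta+\alpha\delta_u}.
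$$

If it is the second, then $\mathbb E[|g|;|g|\ge\alpha/20]\gtrsim\alpha\delta_u^2/\theta$. On this event, $\chi_{2\beta}(g)\ge|g|\,\alpha/(40\beta+\alpha)$. Since $\theta\le1$,

$$
\mathbb E\chi_{2\beta}(g)\gtrsim\frac{\alpha^2\delta_u^2}{\theta(\beta+\alpha)}\ge\frac{\alpha^2\delta_u^2}{\beta+\alpha\theta}.
$$

In both cases, (4) completes the proof. ∎

**Corollary 1.** By (3), $b_{r_{-u}}$ is a convex combination of the scores $b_{r_k}$ with $k\ne u$. Hence

$$
\mathbb E|b_{r_{-u}}-b_{r_j}|\le\max_{k\ne u}\operatorname{Div}(k,j).
$$

Lemma 4, averaged over prompts, gives $\operatorname{Div}(r_{-u},r_j)\lesssim\max_{k\ne u}\operatorname{Div}(k,j)^{1/2}$. The claim follows from the triangle inequality, because the bound in Theorem 1 increases with $\delta_u$. ∎

## F Proofs of Theorem 2 and Proposition 1

In F.1 and F.2 there is a response $0$ at which $\hat r=r_u$. We choose

$$
\pi_{\rm ref}\propto\big(\kappa\mu+(1-\kappa)\mathbf 1_0\big)e^{-\hat r/\beta}. \tag{14}
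$$

Then $\pi_{\rm RLHF}=\kappa\mu+(1-\kappa)\mathbf 1_0$, whose coverage ratio is exactly $\kappa$.

### F.1 Two Responses

Let $\mu$ be uniform on $\{0,1\}$ and let $r_u=0$. The other group prefers $1$ to $0$ with probability $\frac12+2\delta$. Then $\delta_u=\epsilon=\delta$. The fit is exact, with

$$
\hat r(1)=\log\frac{1+4\alpha\delta}{1-4\alpha\delta}\le16\alpha\delta .
$$

By (5),

$$
\operatorname{Gap}_u(\pi_{\rm RLHF})\le\frac{128\,\kappa\alpha^2\delta^2}{\beta+\alpha\delta}. \tag{15}
$$

This example also refutes (1) as printed. Take $\beta=\kappa=1$, $\eta=1/2$ and the feature $\psi(y)=y$. Then $D=\lambda_\psi=1$, and one may take $L_\pi=4$. Inequality (1) claims a gap of at least $\delta/512$, whereas the gap is at most $32\delta^2$. The discrepancy in the exponent comes from the last step of the original proof, which omits a square on $\epsilon(1-\eta(u))$.

### F.2 A Chain of Responses

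Let $n\ge C_1\log(e/\eta)$, where $C_1$ is a large absolute constant. The responses are $0,1,\dots,n$ and $*$, with masses

$$
\mu_1=\dots=\mu_n=\rho=\frac{\eta}{8n},\qquad\mu_*=m=\frac{\rho}{8n},\qquad\mu_0=1-\frac\eta8-m\ge1-\frac\eta4 .
$$

Set $r_u(i)=i$ and $r_u(*)=0$. We will construct a second group for which $\hat r=r_u+\gamma\mathbf 1_*$.

**Choice of $\gamma$.** By the intermediate value theorem, there is $\gamma>0$ with

$$
\sum_{i=0}^n\mu_i\sigma(\gamma-i)=\sum_{i=0}^n\mu_i\Big[\eta\,\sigma(-i)+\alpha\big(1-\tfrac m2\big)\Big]. \tag{16}
$$

Define

$$
D_i=\frac{\sigma(\gamma-i)-\sigma(-i)}\alpha,\qquad E_i=1-\frac m2-\sigma(-i)-D_i .
$$

Equation (16) says that $\sum_i\mu_iE_i=0$.

The right side of (16) is at most $1-\eta/2$, and the left side is at least $(1-\eta/4)\sigma(\gamma)$. Hence $\sigma(\gamma)\le1-\eta/4$, and so $\gamma\le\log(4/\eta)$.

If $\alpha\le1/2$, then $\gamma\le\log8$, and concavity gives $\sigma(\gamma)-\frac12\ge\gamma/6$. Since $\mu_0D_0\le\sum_i\mu_iD_i\le1$, it follows that $\gamma\le8\alpha$. Also $D_i\le\min\{1,\gamma/4\}/\alpha$ always. So for every $\alpha$,

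$$
0\le D_i\le2,\qquad\gamma\le8\alpha\log(e/\eta). \tag{17}
$$

**The second group.** For $0\le k<n$, put $Q_k=m\sum_{i>k}\mu_iE_i$. By (17), $|Q_k|\le2mn\rho=\rho^2/4$. Define $\tilde p$ by changing $p_{r_u}$ on the following pairs and their reverses:

$$
\tilde p(*,i)=1-\frac m2,\qquad\tilde p(k+1,k)=\sigma(1)+\frac{Q_k}{\mu_k\mu_{k+1}} .
$$

All values lie in $(0,1)$, because $\frac14<\sigma(1)<\frac34$. Give the second group the reward $s=\operatorname{fit}(\tilde p)$.

With $Q_{-1}=Q_n=0$, we have $Q_{i-1}-Q_i=m\mu_iE_i$ for $0\le i\le n$. So (3) gives

$$
b_s(i)-b_{r_u}(i)=-mD_i,\qquad b_s(*)-b_{r_u}(*)=\sum_i\mu_iD_i . \tag{18}
$$

Adding $\gamma\mathbf 1_*$ to $r_u$ changes its Borda scores by exactly $\alpha$ times these amounts. Hence $\hat r=r_u+\gamma\mathbf 1_*$. By (5) and (17),

$$
\operatorname{Gap}_u(\pi_{\rm RLHF})\le\kappa m\gamma\le\frac{\kappa\alpha\eta\log(e/\eta)}{8n^2}. \tag{19}
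$$

**The diversity.** Let $J=p_s-p_{r_u}$. We have $b_s(*)\ge1-m$, while $b_s(i)\le b_{r_u}(i)\le1-\rho/2<1-m$. So $s(*)>s(i)$. For $i\ge1$ this gives $J(*,i)\ge\frac12-\sigma(-1)\ge\frac15$.

Fix $k\in[n/3,2n/3]$. For $i>k$, the choice of $C_1$ ensures $D_i\le(\gamma/\alpha)e^{\gamma-i}\le1/10$. Sum (18) over $i>k$ with weights $\mu_i$. By antisymmetry of $J$,

$$
\sum_{0\le j\le k<i}\mu_i\mu_jJ(i,j)=m\rho\sum_{i>k}\big(J(*,i)-D_i\big)\ge\frac{\rho^2}{240}.
$$

For $i>j$ we have $J(i,j)\le1-\sigma(i-j)\le e^{-(i-j)}$. So the terms with $j=0$ total at most $\rho e^{-n/3}\le\rho^2/480$, again by the choice of $C_1$. Therefore

$$
\sum_{1\le j\le k<i}J(i,j)\ge\frac1{480}.
$$

Lemma 5 gives $\delta_u\gtrsim\rho^2n$. That is, $\delta_u\ge c_1\eta^2/n$ for an absolute constant $c_1>0$.

### F.3 Proof of Theorem 2

Fix a small absolute constant $c_2>0$. If $\delta\ge c_2\theta$, then (15) is already the required bound.

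Otherwise take $n=\lfloor c_1\eta^2/\delta\rfloor$. This is at least $C_1\log(e/\eta)$ when $c_2$ is small enough. The chain then has $\delta_u\ge\delta$, and (19) gives

$$
\operatorname{Gap}_u(\pi_{\rm RLHF})\lesssim\frac{\kappa\alpha^2\delta^2}{\alpha\theta}.
$$

Use the chain if $\alpha\theta\ge\beta+\alpha\delta$, and the two-response instance otherwise. ∎

### F.4 Proof of Proposition 1

Take responses $1,\dots,n$ of mass $\rho=(1-m)/n$ each, and a response $*$ of mass $m=1/n^2$. Set

$$
r_1(i)=r_2(i)=i,\qquad r_1(*)=-n,\qquad r_2(*)=2n+1 .
$$

Then $\operatorname{Div}(1,2)\le2m$. Let $\bar p=(p_{r_1}+p_{r_2})/2$, and let $r_u=s=\operatorname{fit}(\bar p)$ with $s(*)=0$. If $\eta(1)=\eta(2)$, then (3) gives $\hat r=r_u$, so the gap is zero.

It remains to bound the diversity of $u$. The score $b[\bar p](i)$ increases with $i$, so $s(i)$ does too. The reflection $i\mapsto n+1-i$ reverses $\bar p$, so uniqueness of the fit gives $s(n+1-i)=-s(i)$. Also $|\bar p(i,*)-\frac12|\le e^{-n}$.

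For $j<i$, put $a_{ij}=p_s(j,i)-\sigma(j-i)$. Summing (3) over $j\le k$ gives

$$
\sum_{j\le k<i}a_{ij}=\frac m\rho\sum_{j\le k}\big(\bar p(j,*)-p_s(j,*)\big),\qquad\frac1n\le\frac m\rho\le\frac2n . \tag{20}
$$

Since $\sum_{d\ge1}de^{-d}<1$, this implies $\sum_{j\le k<i}p_s(j,i)\le3$ for every $k$.

For $4\le k\le n-4$, keep only the sixteen pairs with $k-3\le j\le k<i\le k+4$. This gives $16\,\sigma\big(s(k-3)-s(k+4)\big)\le3$. Hence $s(j+7)\ge s(j)+1$ for all $j\le n-7$. Two bounds follow:

- $a_{ij}\le p_s(j,i)\le e^{1-(i-j)/7}$ for all $j<i$;
- $p_s(j,*)\le\sigma(-1)$ for $j\le n/2-7$.

For large $n$ and $k\in[n/4,n/3]$, the second bound makes (20) at least $1/20$. Lemma 5 then gives $\sum|a_{ij}|\gtrsim n$. Both $\operatorname{Div}(u,1)$ and $\operatorname{Div}(u,2)$ are at least $\rho^2\sum|a_{ij}|\gtrsim1/n$. ∎

## G Proofs of Propositions 2 and 3

**Proposition 2(a).** Under exact fit, the triangle inequality and convexity give

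$$
\operatorname{Div}(\hat r,r_u)\ge\operatorname{Div}(u,j)-\sum_k\eta(k)\operatorname{Div}(k,j)\ge\alpha\epsilon .
$$

Now apply (4). Optimality follows from (15). ∎

**Proposition 2(b).** Let $g=\beta\log(\pi_{\rm RLHF}/\pi_u)$, and put

$$
f=r_{-u}-r_u,\quad t=|\Delta f|,\quad G=|\Delta g|/\alpha,\quad J=p_{r_{-u}}-p_{r_u},\quad J'=p_{\hat r}-p_{r_u}.
$$

Equation (2) for the two fits gives $\mathbb E[J'\Delta f]=\alpha\,\mathbb E[J\Delta f]$. Also $J\Delta f=|J|t\ge4J^2$. Hence

$$
\delta_u^2\le\tfrac14\mathbb E[J\Delta f]=\tfrac14\mathbb E\big[(2J'/\alpha-J)\Delta f\big]\le\mathbb E W,\qquad W=\frac t4\Big(\frac{2|J'|}\alpha-|J|\Big)_+ .
$$

Since $|J'|\le\alpha G/4$, we always have $W\le tG/8\le HG/8$.

Let $w=\sigma'(\Delta r_u)$. From $|\sigma''|\le\sigma'$ we get

$$
|J|\ge w(1-e^{-t}),\qquad |J'|\le w(e^{\alpha G}-1)\le\alpha w(e^G-1).
$$

If $G\le1/4$ and $W>0$, these bounds give $e^{-t}>3-2e^G\ge e^{-4G}$. Then $t\le4G$, and so $W\le G^2/2$. Combining the cases $G\le1/4$ and $G>1/4$,

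$$
W\le\frac{5(8+H)}8\cdot\frac{G^2}{1+G}.
$$

By convexity,

$$
\chi_{2\beta}(g(y))+\chi_{2\beta}(g(y'))\ge\chi_{4\beta}(\Delta g)\ge\frac{\alpha^2}{4(\beta+\alpha)}\cdot\frac{G^2}{1+G}.
$$

Taking expectations and applying (4) proves the bound.

To see that the factor $1/H$ is necessary, let $H\ge2$. Take two prompts with probabilities $1-1/H$ and $1/H$, each with uniform responses in $\{0,1\}$. Use a single feature $\psi$, equal to $y$ at the first prompt and $Hy$ at the second. Give two equal groups the parameters $0$ and $1$, with $r_u=0$. Then $\delta_u\ge(\sigma(1)-\frac12)/2>1/10$.

Write $\bar\sigma=\sigma-\frac12$. By (2), the fitted parameter $\hat\phi$ satisfies

$$
\big(1-\tfrac1H\big)\bar\sigma(\hat\phi)+\bar\sigma(H\hat\phi)=\tfrac12\Big[\big(1-\tfrac1H\big)\bar\sigma(1)+\bar\sigma(H)\Big]\le\tfrac38 .
$$

So $0<H\hat\phi\le\log7<2$. With the reference policy (14) at each prompt, (5) gives

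$$
\operatorname{Gap}_u(\pi_{\rm RLHF})\le\frac{4\kappa}{H(\beta+2)} .
$$

This matches the lower bound up to an absolute constant. ∎

**Proposition 3.** We have $\pi=\pi_r$ for $r=\beta\log(\pi/\pi_{\rm ref})$. By the triangle inequality, one of $\operatorname{Div}(r,r_u)$ and $\operatorname{Div}(r,r_j)$ is at least $\operatorname{Div}(u,j)/2$. Apply (4) to that group, with $\kappa'$ in place of $\kappa$. ∎
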